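\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ind}{\mathcal I}
\newcommand{\Supp}{\mathscr S}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\one}{\mathbf 1}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The maximum number of rich supports of a Pareto spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

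\begin{document}
\maketitle

\begin{abstract}
A Pareto eigenvalue of a matrix $A\in\R^{n\times n}$ is a real number
$\lambda$ such that $0\leq x\perp Ax-\lambda x\geq0$ has a nonzero
solution $x$. The support of $x$ is then said to produce $\lambda$.
We call a support rich if it produces at least two distinct values.
Adly showed that the rich supports of size two form a triangle-free
graph. We prove that the rich supports of all sizes are the edges of
one triangle-free graph, whose vertices are the remaining supports.
It follows that a real matrix of order $n\geq2$ has at most
$$
    \bigl(2^{\lfloor n/2\rfloor}-1\bigr)\bigl(2^{\lceil n/2\rceil}-1\bigr)
$$
rich supports. This number is attained on a nonempty open set of
matrices. Whenever it is attained, the rich supports are exactly the
sets meeting both parts of a balanced partition of the indices. We
also show that any $2k-1$ indices contain a support of size $k$ that is
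not rich, and that $2k-1$ is optimal for each $k\geq2$. Finally, the
largest number of values produced on pair supports in order $n\geq2$ is
$\binom n2+\lfloor n(n+1)/6\rfloor$.
\end{abstract}

\section{Introduction}

Consider a matrix $A=(a_{ij})\in\R^{n\times n}$ and the system
\begin{equation}\label{eq:eicp}
    x\geq0,\qquad Ax-\lambda x\geq0,\qquad
    \langle x,Ax-\lambda x\rangle=0,
\end{equation}
where the inequalities hold in every coordinate. The numbers
$\lambda\in\R$ for which \eqref{eq:eicp} has a solution $x\neq0$ are the
\emph{Pareto eigenvalues} of $A$. If $J=\{j:x_j>0\}$, we say that the
support $J$ \emph{produces} $\lambda$. Let $p_J(A)$ be the number of
distinct values produced by $J$.

Seeger~\cite[Theorem~4.1]{Seeger1999} described these values in terms
of the principal submatrices of $A$. Pinto da Costa and
Seeger~\cite{PintoDaCostaSeeger2010} recorded their distribution over
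the supports in spectral histograms. The largest possible number of
Pareto eigenvalues is $9$ in order three~\cite{BaillonSeeger2021} and
$23$ in order four~\cite{Adly4}. In order three, Adly~\cite{Adly3}
found all the vectors $(p_J(A))_J$ that occur when this number is
reached.

A support is \emph{rich} if $p_J(A)\geq2$, and \emph{poor} otherwise.
A symmetric matrix has only poor supports, since two positive vectors
cannot be orthogonal. A matrix with more than $2^n-1$ Pareto
eigenvalues must have rich ones. The term was introduced for pairs in
\cite{Adly3}, where it is proved that the rich pairs are the edges of a
triangle-free graph $G_2(A)$ on the indices
\cite[Theorem~3.3]{Adly3}. This restriction is used in both
\cite{Adly3} and \cite{Adly4}. Its proof depends on the quadratic
equation of a $2\times2$ block, and it says nothing about larger
supports.

We ask how many supports of a matrix can be rich at the same time.
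We have not found this question in the literature. For every
$n\geq2$, the answer is
\begin{equation}\label{eq:Mn}
    M_n:=\bigl(2^{\lfloor n/2\rfloor}-1\bigr)
         \bigl(2^{\lceil n/2\rceil}-1\bigr).
\end{equation}
Thus every real matrix has at least
$2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-2$ poor supports, whereas
the restriction on pairs guarantees about $n^2/4$. If a matrix has
$M_n$ rich supports, the indices split into two parts of sizes
$\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and a support is rich
exactly when it meets both. None of our upper bounds requires a
genericity or regularity assumption.

The proof uses positive left eigenvectors of principal submatrices.
They allow us to cut each rich support into two poor supports. Joining
the two pieces by an edge gives a graph $\Gamma$ whose vertices are the
poor supports and whose edges correspond to the rich ones. We show that
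$\Gamma$ is triangle-free. Adly's graph $G_2(A)$ is the subgraph of
$\Gamma$ induced by the singletons.

The same construction gives information on each size separately. Any
$2k-1$ indices contain a poor support of size $k$, while for $k\geq2$
there is a matrix of order $2k-2$ in which all supports of size $k$ are
rich. The case $k=2$ is the triangle-free theorem. We determine the
least number of poor supports of size $k$ up to a factor of two. For
pairs, we prove that
\begin{equation}\label{eq:intro-pairs}
    \max_{A\in\R^{n\times n}}\ \sum_{|J|=2}p_J(A)
    =\binom n2+\left\lfloor\frac{n(n+1)}6\right\rfloor
    \qquad(n\geq2).
\end{equation}
The earlier upper bound was $\binom n2+\lfloor n^2/4\rfloor$
\cite[Corollary~3.4]{Adly3}. For distinct values in order four, it was
lowered from $10$ to $9$ in \cite[Lemma~4.5]{Adly4}. Formula
\eqref{eq:intro-pairs} shows that the leading term is $2n^2/3$ rather
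than $3n^2/4$.

Several ingredients come from earlier work. Our choice of an extremal
left eigenvector extends the choice of a largest diagonal entry in
\cite[Theorem~3.3]{Adly3} and \cite[Lemma~4.5]{Adly4}. Edges are counted
by a weighted form of Mantel's theorem \cite{Mantel,MotzkinStraus}, and
supports of one size by the exterior algebra method of
Lov\'asz~\cite{Lovasz} and Kalai~\cite{Kalai}. There is also a link with
$2$-generators, that is, families in which at most two disjoint members
suffice to form any subset of an $n$-set. Frein, L\'ev\^eque and
Seb\H{o}~\cite{FLS}, following Erd\H{o}s, conjectured that such a family
has at least $2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-2$ members.
Ellis and Sudakov~\cite{EllisSudakov} proved this for large $n$. Once
the poor supports are known to form a $2$-generator, their theorem gives
the bound $M_n$ for large $n$. We do not use it, since the absence of
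triangles in $\Gamma$ settles every order.

Section~\ref{sec:definitions} fixes the notation. The graph $\Gamma$ is
built in Section~\ref{sec:graph}. Section~\ref{sec:number} determines
the maximum number of rich supports, and
Section~\ref{sec:classification} treats the case of equality.
Supports of a fixed size are studied in Section~\ref{sec:fixed}.

\section{Supports, sterile sets, and anchors}
\label{sec:definitions}

Put $\Ind_n:=\{1,\ldots,n\}$. For $X\subseteq\Ind_n$, let $\Supp(X)$ be
the family of nonempty subsets of $X$. The members of
$\Supp_n:=\Supp(\Ind_n)$ are the \emph{supports}. The block of $A$ with
rows in $I$ and columns in $J$ is $A_{I,J}$, and $A_J:=A_{J,J}$. We write
$J^{\mathrm c}:=\Ind_n\setminus J$, and $\one$ is a vector of ones.

Separating the rows of \eqref{eq:eicp} inside and outside $J$, we see
that $J$ produces $\lambda$ exactly when some $u\in\R^J$ satisfies
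\begin{equation}\label{eq:criterion}
    A_Ju=\lambda u,\qquad u>0,\qquad A_{J^{\mathrm c},J}\,u\geq0.
\end{equation}
The components of $A_{J^{\mathrm c},J}\,u$ are the \emph{outside slacks}.
Let $r_k(A)$ be the number of rich supports of size $k$, and set
$$
    r(A):=\sum_{k=1}^n r_k(A),
    \qquad
    P_2(A):=\sum_{|J|=2}p_J(A).
$$
Since $p_J(A)\leq|J|$, we have $r_1(A)=0$.

A value is \emph{regularly produced} by $J$ if it is an algebraically
simple eigenvalue of $A_J$ and all outside slacks in
\eqref{eq:criterion} are positive. Two known facts will be applied to
our examples.
\begin{itemize}
\item[(F1)] If $J$ regularly produces $\lambda$ for $A$, then, for all
$B$ near $A$, it regularly produces a value that depends continuously on
$B$ and equals $\lambda$ at $B=A$
\cite[Proposition~3]{BaillonSeeger2020}.
\item[(F2)] The matrices for which no value is produced by two different
supports are dense in $\R^{n\times n}$; see
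\cite[Section~1.1]{BaillonSeeger2021} and
\cite[Proposition~2.6]{Adly4}.
\end{itemize}

Our bounds depend on the following parameter.

\begin{definition}\label{def:sterile}
A set $W\subseteq\Ind_n$ is \emph{sterile} if $p_J(A)=0$ for all
$J\in\Supp(W)$. The largest size of a sterile set is denoted by $b(A)$.
\end{definition}

The empty set is sterile, and $b(A)=0$ means that every singleton
produces a value. We next attach left eigenvectors to the supports.

\begin{definition}\label{def:anchor}
A support $H$ is an \emph{anchor} if $A_H$ has a left eigenvector with
positive components. Let $\mu_H$ be the largest eigenvalue of $A_H$ that
has such an eigenvector, and fix $y_H\in\R^H$ with
$$
    y_H>0,\qquad y_H^\top A_H=\mu_H\,y_H^\top.
$$
The \emph{negative set} of $H$ is
$$
    W_H:=\{j\in H^{\mathrm c}:y_H^\top A_{H,\{j\}}<0\}.
$$
\end{definition}

Each singleton $\{i\}$ is an anchor, with $\mu_{\{i\}}=a_{ii}$ and
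$W_{\{i\}}=\{j\neq i:a_{ij}<0\}$. Fix a total order $\prec$ on the
anchors in which $\mu_H$ is nondecreasing, with ties broken arbitrarily.
For $J\in\Supp_n$, let $H(J)$ be the last anchor contained in $J$. Then
\begin{equation}\label{eq:interval}
    H(J)\subseteq K\subseteq J
    \quad\Longrightarrow\quad H(K)=H(J).
\end{equation}

\begin{definition}\label{def:reduced}
A support $J$ is \emph{reduced} if $J\cap W_{H(J)}=\varnothing$.
\end{definition}

The next lemma is the classical existence of a Pareto eigenvalue,
applied to $-A_J^\top$. We recall the fixed point proof; compare
\cite[Proposition~3.1]{Adly4}.

\begin{lemma}\label{lem:existence}
For every $J\in\Supp_n$, there are $\mu\in\R$ and a nonzero vector
$y\in\R^J$ such that
$$
    y\geq0,\qquad y^\top A_J\leq\mu\,y^\top,
$$
and the second inequality is an equality in each coordinate $j$ with
$y_j>0$.
\end{lemma}

\begin{proof}
Take $\gamma$ so large that all column sums of
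$C:=A_J^\top+\gamma\Id$ are positive. On the simplex
$\{y\geq0:\one^\top y=1\}$, the componentwise positive part $(Cy)_+$ is
then nonzero. By Brouwer's theorem, the map
$y\mapsto(Cy)_+/\one^\top(Cy)_+$ has a fixed point $y$. Thus
$(Cy)_+=\sigma y$ for some $\sigma>0$. This gives $(Cy)_j=\sigma y_j$ if
$y_j>0$ and $(Cy)_j\leq0$ if $y_j=0$. Set $\mu:=\sigma-\gamma$.
\end{proof}

\section{A triangle-free graph on the poor supports}
\label{sec:graph}

Anchors give two ways of recognizing a poor support. The first uses
the outside slacks.

\begin{lemma}\label{lem:sterile}
For every anchor $H$, the set $W_H$ is sterile. In particular,
$|W_H|\leq b(A)$.
\end{lemma}

\begin{proof}
Let $J\in\Supp(W_H)$ and let $u\in\R^J$ be positive. Then
$$
    y_H^\top A_{H,J}\,u
    =\sum_{j\in J}\bigl(y_H^\top A_{H,\{j\}}\bigr)u_j<0.
$$
Since $y_H>0$, some component of $A_{H,J}\,u$ is negative. As
$H\subseteq J^{\mathrm c}$, this component is an outside slack, and
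\eqref{eq:criterion} fails.
\end{proof}

The second uses the eigenvalue equation.

\begin{lemma}\label{lem:reduced}
A reduced support $J$ produces no value other than $\mu_{H(J)}$.
Hence every reduced support is poor.
\end{lemma}

\begin{proof}
Write $H=H(J)$, and suppose that $A_Ju=\lambda u$ with $u>0$. Let $u_H$
be the restriction of $u$ to $H$. Multiplying the rows indexed by $H$ by
$y_H^\top$ gives
$$
    (\lambda-\mu_H)\,y_H^\top u_H
    =\sum_{j\in J\setminus H}\bigl(y_H^\top A_{H,\{j\}}\bigr)u_j.
$$
The right-hand side is nonnegative because $J\cap W_H=\varnothing$.
Therefore $\lambda\geq\mu_H$.

For the reverse inequality, take $y$ and $\mu$ from
Lemma~\ref{lem:existence}, and put $K:=\{j\in J:y_j>0\}$. The
restriction of $y$ to $K$ is a positive left eigenvector of $A_K$ for
$\mu$. Thus $K$ is an anchor contained in $J$, and
$\mu\leq\mu_K\leq\mu_H$. Moreover,
$$
    \lambda\,y^\top u=y^\top A_Ju\leq\mu\,y^\top u,
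    \qquad y^\top u>0.
$$
Hence $\lambda\leq\mu\leq\mu_H$.
\end{proof}

Together, the two lemmas give the structure on which the counting
rests.

\begin{theorem}\label{thm:graph}
Let $A\in\R^{n\times n}$. There are a graph $\Gamma$ whose vertices are
the poor supports of $A$, and an ordering of these vertices, with the
following properties.
\begin{itemize}
\item[\rm(i)] Adjacent vertices are disjoint sets, and
$\{K,L\}\mapsto K\cup L$ is a bijection from the edges of $\Gamma$ onto
the rich supports.
\item[\rm(ii)] If $W$ is sterile, then $\Supp(W)$ is an independent set
of $\Gamma$.
\item[\rm(iii)] Every neighbor of a vertex $K$ that precedes $K$ belongs
to $\Supp(W_{H(K)})$.
\item[\rm(iv)] The graph $\Gamma$ is triangle-free.
\end{itemize}
\end{theorem}

\begin{proof}
For a rich support $J$, set
$$
    J^+:=J\setminus W_{H(J)},
    \qquad
    J^-:=J\cap W_{H(J)}.
$$
We have $H(J)\subseteq J^+\subseteq J$, so $H(J^+)=H(J)$ by
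\eqref{eq:interval}. Thus $J^+$ is reduced, and it is poor by
Lemma~\ref{lem:reduced}. In particular $J^+\neq J$, so $J^-$ is
nonempty. It is poor by Lemma~\ref{lem:sterile}. Let the edges of
$\Gamma$ be the pairs $\{J^+,J^-\}$, one for each rich support $J$.
Then (i) holds.

If $W$ is sterile, all members of $\Supp(W)$ are poor. The union of two
of them is again in $\Supp(W)$, so they are not adjacent. This proves
(ii).

Order the vertices so that $L$ precedes $K$ whenever $H(L)\prec H(K)$.
For a rich support $J$, the anchor $H(J^-)$ is contained in $J$ and is
disjoint from $H(J)$. Hence $H(J^-)\prec H(J)=H(J^+)$, and $J^-$
precedes $J^+$. Since $J^-\subseteq W_{H(J^+)}$, we obtain (iii).

Finally, suppose that $\Gamma$ contains a triangle, and let $K$ be its
last vertex. By (iii), the other two vertices lie in
$\Supp(W_{H(K)})$. By Lemma~\ref{lem:sterile} and (ii), they are not
adjacent, a contradiction.
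\end{proof}

\begin{remark}
The graph $\Gamma$ may depend on the choice of the vectors $y_H$ and of
the order $\prec$. For every choice, (i) shows that two singletons are
adjacent exactly when their union is rich. Thus
Theorem~\ref{thm:graph} contains \cite[Theorem~3.3]{Adly3}.
\end{remark}

\section{The number of rich supports}
\label{sec:number}

We begin with the matrices that attain our bounds. For
$0\leq b\leq n-1$, put $X:=\{1,\ldots,b\}$ and $Y:=X^{\mathrm c}$, and
define $A^{n,b}\in\R^{n\times n}$ by
\begin{equation}\label{eq:example}
    a_{ij}=
    \begin{cases}
        -1,& j\in X,\\
        4n,& j\in Y,\ i\neq j,\\
        3n,& j\in Y,\ i=j.
    \end{cases}
\end{equation}
For $b=1$, the off-diagonal signs are those of the family of Seeger and
Vicente-P\'erez~\cite{SeegerVicente2011}.

\begin{lemma}\label{lem:example}
For $A=A^{n,b}$, a support contained in $X$ produces no value. A support
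contained in $Y$ produces exactly one value, and does so regularly. A
support meeting both $X$ and $Y$ regularly produces two distinct values.
In particular, $b(A^{n,b})=b$.
\end{lemma}

\begin{proof}
If $J\subseteq X$, the outside slack in row $n$ is negative for every
$u>0$. If $J\subseteq Y$, then $A_J=4n\one\one^\top-n\Id$. The vector
$\one$ is an eigenvector for the simple eigenvalue $4n|J|-n$, and its
outside slacks equal $4n|J|$. Eigenvectors for any other eigenvalue are
orthogonal to $\one$ and are not positive. These two cases show that the
sterile sets are the subsets of $X$.

Now let $q:=|J\cap X|\geq1$ and $s:=|J\cap Y|\geq1$. Write
$A=\one w^\top-\diag(d)$, where $(w_j,d_j)=(-1,0)$ on $X$ and
$(w_j,d_j)=(4n,n)$ on $Y$. For $\lambda>0$, put
$$
    u_j:=\frac1{\lambda+d_j}>0\quad(j\in J),
    \qquad
    f(\lambda):=\sum_{j\in J}w_ju_j
    =\frac{4ns}{\lambda+n}-\frac q\lambda.
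$$
If $f(\lambda)=1$, then $(A_Ju)_j=1-d_ju_j=\lambda u_j$ for $j\in J$,
and every outside slack equals $1$. We have $f(n)=2s-q/n>1$, while
$f(\lambda)\to-\infty$ as $\lambda\downarrow0$ and $f(\lambda)\to0$ as
$\lambda\to\infty$. Hence $J$ produces a value in $(0,n)$ and a value in
$(n,\infty)$. By the determinant formula for a rank-one perturbation,
\begin{align*}
    \det(\lambda\Id-A_J)
    &=\lambda^q(\lambda+n)^s\bigl(1-f(\lambda)\bigr)\\
    &=\lambda^{q-1}(\lambda+n)^{s-1}
      \bigl(\lambda^2+(n+q-4ns)\lambda+qn\bigr).
\end{align*}
The two values are the distinct positive roots of the quadratic factor,
so they are simple.
\end{proof}

The upper bound needs a variant of Mantel's theorem for ordered graphs.
The weight of a set of vertices is the sum of the weights of its members.

\begin{lemma}\label{lem:mantel}
Let $G$ be a finite triangle-free graph with ordered vertices and
weights $\omega_v\geq0$. Put
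$$
    T:=\sum_v\omega_v,
    \qquad
    E:=\sum_{\{v,v'\}\text{ an edge}}\omega_v\omega_{v'}.
$$
Suppose that some independent set has weight $\alpha$, and that the
earlier neighbors of each vertex have total weight at most $\alpha$.
Then
\begin{equation}\label{eq:mantel}
    E\leq\alpha(T-\alpha).
\end{equation}
If all weights equal $1$, $\alpha\geq1$, and equality holds in
\eqref{eq:mantel}, then the following statements are true.
\begin{itemize}
\item[\rm(a)] If $T\leq2\alpha$, the graph $G$ is complete bipartite.
\item[\rm(b)] If $T>2\alpha$, the first $2\alpha$ vertices induce a
complete bipartite graph with two sides of size $\alpha$, and each later
vertex has exactly $\alpha$ earlier neighbors.
\end{itemize}
\end{lemma}

\begin{proof}
Let $I$ be an independent set of maximum weight $\beta$. Every
neighborhood is independent, so its weight is at most $\beta$. Every
edge has an endpoint outside $I$. Summing over the vertices outside $I$
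gives
\begin{equation}\label{eq:beta}
    E\leq\beta(T-\beta)\leq T^2/4.
\end{equation}
This holds for any triangle-free graph with nonnegative weights. For
unit weights, equality in the first inequality requires that each vertex
outside $I$ has $\beta$ neighbors and that no edge avoids $I$. The graph
is then complete bipartite, with $I$ as one side.

If $T\leq2\alpha$, then $T/2\leq\alpha\leq\beta$, and therefore
$\beta(T-\beta)\leq\alpha(T-\alpha)$. This proves \eqref{eq:mantel} in
this case, together with (a).

Suppose that $T>2\alpha$. Decrease the weight of the last vertex
continuously to zero, then that of the preceding vertex, and so on,
stopping when the total weight is $2\alpha$. While the weight of a
vertex is being decreased, all later vertices have weight zero. A
decrease of $\delta$ therefore lowers the edge sum by at most
$\alpha\delta$. At the end, the edge sum is at most $\alpha^2$ by
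\eqref{eq:beta}. Thus
$$
    E\leq\alpha^2+\alpha(T-2\alpha)=\alpha(T-\alpha).
$$
For unit weights, the procedure deletes the last $T-2\alpha$ vertices.
Equality requires that each deletion removes $\alpha$ edges and that
$\alpha^2$ edges remain. Both inequalities in \eqref{eq:beta} are then
equalities for the remaining graph, which proves (b).
\end{proof}

We can now count the rich supports.

\begin{theorem}\label{thm:main}
Let $n\geq2$, $A\in\R^{n\times n}$, and $b=b(A)$. For every $t>0$,
\begin{equation}\label{eq:generating}
    \sum_{k=2}^n r_k(A)\,t^k
    \leq\bigl((1+t)^b-1\bigr)\bigl((1+t)^{n-b}-1\bigr).
\end{equation}
Equality holds for all the matrices \eqref{eq:example}. Consequently,
$$
    \max_{A\in\R^{n\times n}}r(A)
    =\bigl(2^{\lfloor n/2\rfloor}-1\bigr)
     \bigl(2^{\lceil n/2\rceil}-1\bigr),
$$
and the maximum is attained on a nonempty open subset of
$\R^{n\times n}$.
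\end{theorem}

\begin{proof}
Give each vertex $K$ of the graph $\Gamma$ in Theorem~\ref{thm:graph}
the weight $t^{|K|}$, and put $\alpha:=(1+t)^b-1$. For any set $W$, the
sum of $t^{|K|}$ over $K\in\Supp(W)$ is $(1+t)^{|W|}-1$. By
property~(ii), a largest sterile set gives an independent set of weight
$\alpha$. By property~(iii) and Lemma~\ref{lem:sterile}, the earlier
neighbors of any vertex have weight at most $\alpha$. Hence
Lemma~\ref{lem:mantel} applies.

By property~(i), $E$ is the left-hand side of \eqref{eq:generating}.
Every support is rich or poor, so $T+E=(1+t)^n-1$. Substitution in
\eqref{eq:mantel} gives
$$
    (1+\alpha)E\leq\alpha\bigl((1+t)^n-(1+\alpha)\bigr).
$$
Dividing by $1+\alpha=(1+t)^b$ proves \eqref{eq:generating}. By
Lemma~\ref{lem:example}, the rich supports of $A^{n,b}$ are the sets
meeting both $X$ and $Y$, and this gives equality.

At $t=1$, the right-hand side of \eqref{eq:generating} is
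$2^n+1-2^b-2^{n-b}$. Its maximum over the integers $b$ is $M_n$, reached
only for $b\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. Finally, by
(F1), the $M_n$ rich supports of $A^{n,\lfloor n/2\rfloor}$ remain rich
in a neighborhood of this matrix.
\end{proof}

\begin{remark}
For $b(A)=0$, the theorem says that no support is rich when all
singletons produce. This is the Perron--Frobenius restriction used in
\cite[Lemma~3.5]{Adly3}. Dividing \eqref{eq:generating} by $t^2$ and
letting $t\downarrow0$ gives
\begin{equation}\label{eq:r2}
    r_2(A)\leq b(A)\bigl(n-b(A)\bigr),
\end{equation}
which refines the bound $r_2(A)\leq\lfloor n^2/4\rfloor$ of
\cite{Adly3}.
\end{remark}

\section{Classification of the extremal families}
\label{sec:classification}

Up to a permutation of the indices, there is only one largest family of
rich supports.

\begin{theorem}\label{thm:classification}
Let $n\geq2$, and let $A\in\R^{n\times n}$ satisfy $r(A)=M_n$. Then
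$\Ind_n$ has a partition into two parts, of sizes $\lfloor n/2\rfloor$
and $\lceil n/2\rceil$, such that a support is rich if and only if it
meets both parts. One of the two parts is sterile.
\end{theorem}

\begin{proof}
Put $b=b(A)$ and $\alpha=2^b-1$, and give the vertices of $\Gamma$ unit
weights. The proof of Theorem~\ref{thm:main} shows that
$b\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$ and that equality holds in
\eqref{eq:mantel}. The number of vertices is $T=2^b+2^{n-b}-2$. We first
prove that $\Gamma$ is complete bipartite. If $b\geq n/2$, then
$T\leq2\alpha$, and this is Lemma~\ref{lem:mantel}(a).

In the remaining case, $n=2b+1$ and $T>2\alpha$. List the vertices in
order as $K_1,\ldots,K_T$, and let $\Gamma_i$ be the subgraph induced by
the first $i$ of them. For $i>2\alpha$, put $X_i:=W_{H(K_i)}$. By
Lemma~\ref{lem:mantel}(b), the vertex $K_i$ has $2^b-1$ earlier
neighbors. They lie in $\Supp(X_i)$, and $|X_i|\leq b$. Hence $|X_i|=b$,
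and the earlier neighbors of $K_i$ are exactly the members of
$\Supp(X_i)$.

Set $X:=X_{2\alpha+1}$. The family $\Supp(X)$ is an independent set of
size $\alpha$ in $\Gamma_{2\alpha}$, so by Lemma~\ref{lem:mantel}(b) it
is one side of that graph. Therefore $\Gamma_{2\alpha+1}$ is complete
bipartite with $\Supp(X)$ as one side.

Assume that $2\alpha<i<T$ and that $\Gamma_i$ is complete bipartite with
sides $\Supp(X)$ and $\mathcal Y$. Then $|\mathcal Y|>\alpha$. Each
member of $\mathcal Y$ is adjacent to $X$, and hence disjoint from $X$.
Write $K=K_{i+1}$ and $X'=X_{i+1}$, and suppose that $X'\neq X$. The
independent set $\Supp(X')$ lies in one side of $\Gamma_i$, and this side
must be $\mathcal Y$. Thus $X$ and $X'$ are disjoint, and exactly one
index $j$ lies outside $X\cup X'$.

The set $K$ is disjoint from its neighbor $X'$. It is not contained in
$X$, since all members of $\Supp(X)$ precede it. Also, $\mathcal Y$ has a
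member $K'$ outside $\Supp(X')$, because $|\mathcal Y|>\alpha$. Hence
$$
    K=S\cup\{j\},\qquad K'=S'\cup\{j\},
    \qquad S\subseteq X,\quad S'\subseteq X'.
$$
Since $K\neq K'$, the sets $S$ and $S'$ are not both empty. If both are
nonempty, then $\{K,S'\}$ and $\{K',S\}$ are different edges with the
same union. If $S=\varnothing$, the union of the edge $\{K,S'\}$ is the
poor support $K'$. If $S'=\varnothing$, the union of the edge $\{K',S\}$
is the poor support $K$. Each case contradicts
Theorem~\ref{thm:graph}(i). Therefore $X'=X$, and $\Gamma_{i+1}$ is
complete bipartite with $\Supp(X)$ as one side. By induction, $\Gamma$
is complete bipartite.

In both cases, let $U$ and $V$ be the unions of the sets in the two
sides of $\Gamma$. They are disjoint, since adjacent vertices are
disjoint. Each rich support is contained in $U\cup V$ and meets both $U$
and $V$. Hence
$$
    M_n\leq\bigl(2^{|U|}-1\bigr)\bigl(2^{|V|}-1\bigr),
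    \qquad |U|+|V|\leq n.
$$
This forces $\{|U|,|V|\}=\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$, and
all $M_n$ supports meeting both parts must be rich. Finally, let $K$ be
the last vertex of $\Gamma$. By Theorem~\ref{thm:graph}(iii), all
vertices on the opposite side are subsets of $W_{H(K)}$. Their union is
sterile by Lemma~\ref{lem:sterile}.
\end{proof}

\begin{remark}
In order three, $M_3=3$. Matrices with nine Pareto eigenvalues and
aggregate profile $(1,5,3)$ or $(2,5,2)$ have three rich supports, while
those with profile $(2,4,3)$ have two \cite[Theorem~5.1]{Adly3}. A matrix
can therefore maximize the number of Pareto eigenvalues without
maximizing $r(A)$.
\end{remark}

\section{Rich supports of a fixed size}
\label{sec:fixed}

\subsection{Supports of size \texorpdfstring{$k$}{k}}

Inequality \eqref{eq:generating} compares the values of two polynomials.
To bound an individual coefficient, we count reduced supports by a
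dimension argument.

\begin{theorem}\label{thm:level}
Let $A\in\R^{n\times n}$, $b=b(A)$, and $1\leq k\leq n$. Then
\begin{equation}\label{eq:level}
    r_k(A)\leq\binom nk-\binom{n-b}k.
\end{equation}
For the matrix $A^{n,b}$, equality holds for all $k>b$.
\end{theorem}

\begin{proof}
Put $m:=n-b$. We may assume that $k\leq m$, since otherwise the bound is
trivial. Any $m$ of the vectors
$$
    v_j:=(1,j,\ldots,j^{m-1})^\top\in\R^m,\qquad j\in\Ind_n,
$$
form a basis. For $J=\{j_1<\cdots<j_k\}$, put
$v_J:=v_{j_1}\wedge\cdots\wedge v_{j_k}$. These products span
$\bigwedge^k\R^m$, a space of dimension $\binom mk$. Let $\mathcal L$ be
the span of the products $v_J$ for which $J$ is reduced.

Suppose that some $v_J$ is outside $\mathcal L$. Choose such a $J$ for
which $H:=H(J)$ is as late as possible in the order $\prec$. By
Lemma~\ref{lem:sterile}, at least $m$ indices lie outside $W_H$, so the
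corresponding vectors span $\R^m$. In the product $v_J$, express each
factor indexed by $J\cap W_H$ in terms of these vectors, and expand. The
factors indexed by $H$ are unchanged. Thus $v_J$ is a linear combination
of products $v_K$ with
$$
    |K|=k,\qquad H\subseteq K,\qquad K\cap W_H=\varnothing.
$$
If $H(K)=H$, then $K$ is reduced and $v_K\in\mathcal L$. Otherwise
$H\prec H(K)$, and $v_K\in\mathcal L$ by the choice of $J$. It follows
that $v_J\in\mathcal L$, a contradiction.

Hence $\mathcal L=\bigwedge^k\R^m$, and there are at least $\binom mk$
reduced supports of size $k$. They are poor by Lemma~\ref{lem:reduced},
which proves \eqref{eq:level}. For $A^{n,b}$ and $k>b$, the poor supports
of size $k$ are exactly the $k$-subsets of $Y$.
\end{proof}

Eliminating $b(A)$ gives the analogue of the triangle-free theorem for
each size.

\begin{corollary}\label{cor:level}
Let $2\leq k\leq n$.
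\begin{itemize}
\item[\rm(i)] The least number of poor supports of size $k$ in a real
matrix of order $n$ lies between
$$
    \binom{\lceil n/2\rceil}k
    \qquad\text{and}\qquad
    \binom{\lceil n/2\rceil}k+\binom{\lfloor n/2\rfloor}k.
$$
\item[\rm(ii)] For every $A\in\R^{n\times n}$, each set of $2k-1$ indices
contains a poor support of size $k$.
\item[\rm(iii)] There is a real matrix of order $n$ whose supports of
size $k$ are all rich if and only if $n\leq2k-2$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $b=b(A)$. A largest sterile set contains $\binom bk$ poor supports of
size $k$, and Theorem~\ref{thm:level} shows that there are at least
$\binom{n-b}k$ in all. One of $b$ and $n-b$ is at least
$\lceil n/2\rceil$. This proves the lower bound in (i). The upper bound is
the number of poor supports of size $k$ in $A^{n,\lfloor n/2\rfloor}$.

Each of the two bounds in (i) vanishes exactly when $n\leq2k-2$, which
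gives (iii). For (ii), let $|V|=2k-1$. By (iii), the matrix $A_V$ has a
poor support $J$ of size $k$. The conditions \eqref{eq:criterion} for $A$
include those for $A_V$, so $p_J(A)\leq p_J(A_V)\leq1$.
\end{proof}

\subsection{Pair supports}

By \eqref{eq:r2}, many rich pairs require a large sterile set, and the
pairs inside that set produce nothing. Balancing these two effects gives
the exact maximum of $P_2$.

\begin{theorem}\label{thm:pairs}
For every $n\geq2$,
$$
    \max_{A\in\R^{n\times n}}P_2(A)
    =\binom n2+\left\lfloor\frac{n(n+1)}6\right\rfloor.
$$
The maximum is attained by a matrix for which all values produced on
pairs are distinct and regularly produced.
\end{theorem}

\begin{proof}
Let $b=b(A)$. A rich pair produces two values, a poor pair produces at
most one, and at least $\binom b2$ pairs produce none. By \eqref{eq:r2},
\begin{equation}\label{eq:pairs-b}
    P_2(A)-\binom n2\leq b(n-b)-\binom b2
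    =\frac{n(n+1)}6-\frac{(2n+1-6b)^2-1}{24}.
\end{equation}
The least value of $|2n+1-6b|$ over the integers $b$ is $3$ if
$n\equiv1\pmod3$ and $1$ otherwise. In the first case $n(n+1)/6$ has
fractional part $1/3$, and in the second it is an integer. Thus the
maximum of the right-hand side of \eqref{eq:pairs-b} is
$\lfloor n(n+1)/6\rfloor$. It is reached at $b=\lfloor(n+1)/3\rfloor$.

By Lemma~\ref{lem:example}, the matrix $A^{n,b}$ gives equality in
\eqref{eq:pairs-b}, and all its productions on pairs are regular. By (F1)
they persist under small perturbations. By (F2), the perturbation can be
chosen so that the values are distinct.
\end{proof}

Our last result shows that the graph $G_2(A)$ is subject to no
restriction other than the absence of triangles.

\begin{proposition}\label{prop:realization}
Every triangle-free graph $G$ on $\Ind_n$ equals $G_2(A)$ for some
$A\in\R^{n\times n}$.
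\end{proposition}

\begin{proof}
Put $\varepsilon:=1/(5n^2)$ and $a_{ii}:=i/n$. For each edge $\{i,j\}$ of
$G$ with $i<j$, put $a_{ji}:=-\varepsilon$. Let all remaining
off-diagonal entries equal $1$. A pair that is not an edge has a
symmetric principal submatrix and is therefore poor.

Let $\{i,j\}$ be an edge with $i<j$, and put
$\delta:=(j-i)/n\in[1/n,1)$. The vector $(1,z)^\top$ is an eigenvector of
$A_{\{i,j\}}$, with eigenvalue $i/n+z$, exactly when
$$
    z^2-\delta z+\varepsilon=0.
$$
Since $\delta^2>4\varepsilon$, there are two distinct positive roots.
Their sum is less than $1$ and their product is $\varepsilon$, so both
lie in $(\varepsilon,1)$. An index $\ell\notin\{i,j\}$ is adjacent to at
most one of $i$ and $j$. The outside slack in row $\ell$ is thus one of
$1+z$, $z-\varepsilon$, and $1-\varepsilon z$, all of which are positive.
Hence $\{i,j\}$ is rich.
\end{proof}

\section{Conclusion}

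The rich supports of a real matrix are the edges of a triangle-free
graph on its poor supports. In order $n\geq2$, their maximum number is
$M_n$, and a family of this size consists of the sets meeting both parts
of a balanced partition. The number of values produced on pairs is
maximized by a matrix of the same form whose sterile part contains about
one third of the indices.

For $k\geq3$, we have not determined the maximum of $r_k(A)$ in every
order, since Corollary~\ref{cor:level}(i) leaves a factor of two in the
number of poor supports. It would suffice to prove
\eqref{eq:generating} coefficient by coefficient, that is,
$$
    r_k(A)\leq\binom nk-\binom{b(A)}k-\binom{n-b(A)}k.
$$
This holds for $k=2$ by \eqref{eq:r2} and for $k>b(A)$ by
Theorem~\ref{thm:level}. We do not know whether it holds in general.
One may also ask for the maximum number of supports that produce at
least three values.

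\end{document}
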